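\documentclass[3p,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,float}
\usepackage[hidelinks]{hyperref}
\biboptions{round}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ah}{\mathcal A_h}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\begin{frontmatter}

\title{A Maximum-Principle Proof of Fixed-Horizon Convergence for the Mean-Value Discretization of Finite-State Markov Renewal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the endpoint mean-value discretization of a Markov renewal equation with finitely many states and strictly positive sojourn times. Kordalis and Trevezas proved that, for a continuous solution, the error on a fixed interval is at most a constant multiple of the modulus of continuity. They also obtained second-order convergence when the kernel has $C^1$ densities and the solution is of class $C^2$. We give a short, self-contained proof of the whole theorem. Stability follows from one inequality, written at the grid point where the ratio of the error to an affine function is largest. The second order follows from an antisymmetric formula for the quadrature error. No convolution algebra, resolvent or series expansion is needed. The estimates hold for every step size, and the stability constant is explicit and grows at most linearly with the horizon. An example shows that linear growth can occur.
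\end{abstract}

\end{frontmatter}

\section{Introduction}

The transition probabilities, reliability and availability of a semi-Markov process are obtained from Markov renewal equations $K=L+Q\star K$, where $Q$ is the kernel of the process and $\star$ is matrix Stieltjes convolution \citep{Cinlar1975}. Closed-form solutions are rare. A natural discretization keeps the exact mass of $Q$ on each grid cell and replaces the unknown function by the average of its two endpoint values. This is the mean-value scheme.

\citet[Theorem~4.1]{KT2026} proved that the scheme converges on every fixed interval on which $K$ is continuous. Their theorem bounds the error by the modulus of continuity of $K$, and gives order one for Lipschitz solutions and order two when both kernel and solution are smooth. The first two assertions allow kernels with atoms at positive times, singular parts or unbounded densities. This is the main convergence theorem of their paper, and it is the result reproved here. Their other numbered theorem, the classical invertibility criterion for a matrix power series, will not be needed.

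The scheme has scalar antecedents. \citet{Boehme1991} studied a two-point Stieltjes rule in reliability theory, \citet{Xie2003} examined the errors of integration procedures for renewal equations, and \citet{Tortorella2005} gave an error analysis of a trapezoid-like method for equations of renewal type. The quadrature rule itself is also treated by \citet{Dragomir2011}. For several states, \citet{Mercier2008} and \citet{Wu2021} obtained bounds by replacing the process with discrete-time semi-Markov chains, which is a different approximation. Our descriptions of these works rely on their abstracts or bibliographic records and on the survey in \citet{KT2026}. That paper contains the only proof of the full matrix statement known to us.

The ingredients of our argument are classical. Bounding a discretization error by a maximum principle and a comparison function goes back to \citet{Gerschgorin1930}, and weighted maximum norms are familiar from \citet{Bielecki1956}. A recent comparison principle for discrete Volterra equations is given by \citet{Balde2026}. Our affine comparison function is suggested by the linear bounds of \citet{Marshall1973} for the renewal function and by the truncated-mean bound of \citet{Erickson1973}. The antisymmetric formula is the usual expression for the signed area between an arc and its chord, known in probability as the L\'evy area. None of these results is assumed below.

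Table~\ref{tab:comparison} relates the proof to the nearest earlier work.

\begin{table}[H]
\centering
\small
\begin{tabularx}{\textwidth}{@{}L{0.21\textwidth}L{0.42\textwidth}X@{}}
\toprule
Work & Method and object & Counterpart in this paper\\
\midrule
\citet{KT2026}, stability & Choice of an exponential weight and a step threshold; submultiplicativity of a convolution norm; two kernel estimates; Neumann series; passage to a quotient algebra; removal of the weight & One inequality at a maximizing index, valid for every step size\\
\addlinespace
\citet{KT2026}, second order & Taylor expansion, with separate integral estimates for the linear term and the remainder & One double integral whose integrand vanishes on the diagonal\\
\addlinespace
\citet{Marshall1973}, \citet{Erickson1973} & Linear and truncated-mean bounds for the scalar renewal function & A bound of the same form for the implicit matrix scheme\\
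\bottomrule
\end{tabularx}
\caption{Earlier arguments and their counterparts in the present proof.}
\label{tab:comparison}
\end{table}

We retain the division into stability and consistency used by \citet{KT2026}, together with their elementary modulus-of-continuity estimate for the quadrature. The main simplification concerns stability. Of the two values averaged by the scheme, one lies no later than the present time and the other lies at least one sojourn earlier. Averaging therefore lowers an increasing affine function by an amount that does not vanish with the step size. This observation gives both stability and unique solvability.

Section~\ref{sec:stability} states the stability inequality and Section~\ref{sec:quadrature} the quadrature estimates. The convergence theorem and an example appear in Section~\ref{sec:renewal}, and Section~\ref{sec:discussion} compares the two proofs. The complete argument is collected in \ref{app:proofs}.

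\section{Mean-value convolution and stability}\label{sec:stability}

Throughout, $Q$ is a semi-Markov kernel on $E=\{1,\ldots,s\}$. Its entries are nondecreasing and right-continuous, with $Q_{ir}(0)=0$ and $\sum_rQ_{ir}(\infty)=1$. Equivalently,
\begin{equation*}
Q_{ir}(t)=\mathbb P_i(J=r,\ X\leq t),
\end{equation*}
where $J\in E$ is the next state and $X\in(0,\infty)$ is the sojourn time when the present state is $i$. The notation $\Ex_i[Y;F]$ stands for the integral of $Y$ over the event $F$ under $\mathbb P_i$.

Fix a horizon $T>0$ and a step $h>0$, and put $N_h=\lfloor T/h\rfloor$. A \emph{grid sequence} is a map $v:\{0,\ldots,N_h\}\to\C^{s\times s}$. For a grid sequence, or a matrix function on $[0,T]$, let $\|\cdot\|_\infty$ be the supremum of the moduli of all entries over the domain. The Frobenius norm then satisfies $\|v(m)\|_F\leq s\|v\|_\infty$.

Write $\Delta Q_h(\ell)=Q(\ell h)-Q((\ell-1)h)$ for $\ell\geq1$, and $\Delta Q_h(0)=0$. The mean-value operator on grid sequences is
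\begin{equation}\label{eq:operator}
(\Ah v)(m):=\sum_{\ell=1}^{m}\Delta Q_h(\ell)\,\frac{v(m-\ell+1)+v(m-\ell)}{2}.
\end{equation}
Let $\nu=\lceil X/h\rceil$. The $(i,r)$ entry of $\Delta Q_h(\ell)$ is $\mathbb P_i(J=r,\ \nu=\ell)$, so
\begin{equation}\label{eq:expectation}
(\Ah v)_{ij}(m)
=\Ex_i\left[\frac{v_{Jj}(m-\nu+1)+v_{Jj}(m-\nu)}{2}\,;\ X\leq mh\right].
\end{equation}
The stability estimate depends on the kernel only through the least truncated mean
\begin{equation*}
\mu_T:=\min_{i\in E}\Ex_i[X\wedge T],
\end{equation*}
where $X\wedge T=\min(X,T)$. This number is positive because $X>0$ and $E$ is finite.

\begin{proposition}\label{prop:stability}
For every $h>0$ and every grid sequence $v$,
\begin{equation}\label{eq:stability}
\|v\|_\infty\leq\frac{3T}{\mu_T}\,\|v-\Ah v\|_\infty.
\end{equation}
\end{proposition}

The proof, in \ref{app:proofs}, compares $v(m)$ with the affine function $T+2mh$.

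\section{Matrix Stieltjes quadrature}\label{sec:quadrature}

For a continuous function $B:[0,T]\to\C^{s\times s}$, set
\begin{equation*}
[Q\star B]_{ij}(t):=\sum_{r\in E}\int_{[0,t]}B_{rj}(t-x)\,dQ_{ir}(x).
\end{equation*}
Let $B^\pi(m)=B(mh)$ be the restriction of $B$ to the grid. The quadrature error and the modulus of continuity are
\begin{equation*}
\tau_B:=(Q\star B)^\pi-\Ah B^\pi,
\qquad
\omega_B(h;T):=\max_{r,j\in E}\ \sup_{\substack{t,u\in[0,T]\\|t-u|\leq h}}|B_{rj}(t)-B_{rj}(u)|.
\end{equation*}

\begin{proposition}\label{prop:quadrature}
For every $h>0$ and every continuous $B$,
\begin{equation}\label{eq:quadrature-one}
\|\tau_B\|_\infty\leq\omega_B(h;T).
\end{equation}
If the entries of $Q$ have densities $q_{ir}\in C^1([0,T])$ on $[0,T]$, and those of $B$ are in $C^2([0,T])$, then
\begin{equation}\label{eq:quadrature-two}
\|\tau_B\|_\infty\leq\frac{sTM_B}{12}\,h^2,
\qquad
M_B:=\|B'\|_\infty\|q'\|_\infty+\|B''\|_\infty\|q\|_\infty.
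\end{equation}
\end{proposition}

These estimates correspond to Proposition~3.1 and Corollary~3.2 of \citet{KT2026}. Both are proved from the definitions in \ref{app:proofs}.

\section{Markov renewal equations and convergence}\label{sec:renewal}

\subsection{Fixed horizon}

Let $K,L:[0,T]\to\C^{s\times s}$ satisfy
\begin{equation}\label{eq:mre}
K=L+Q\star K.
\end{equation}
With $\overline Q_h(\ell)=\frac12[\Delta Q_h(\ell)+\Delta Q_h(\ell+1)]$, the scheme of \citet[equation~(31)]{KT2026} reads, coefficient by coefficient,
\begin{equation}\label{eq:scheme}
K_h(m)=L(mh)+\sum_{\ell=0}^{m}\overline Q_h(\ell)K_h(m-\ell)-\frac12\Delta Q_h(m+1)K_h(0),
\quad 0\leq m\leq N_h.
\end{equation}
The two terms containing $\Delta Q_h(m+1)$ cancel. Collecting the coefficient of each remaining $\Delta Q_h(\ell)$ shows that \eqref{eq:scheme} is the equation
\begin{equation}\label{eq:scheme-short}
K_h=L^\pi+\Ah K_h.
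\end{equation}

The following statement contains all three assertions of \citet[Theorem~4.1]{KT2026}, with explicit constants and without the restriction $h\leq h_0$.

\begin{theorem}\label{thm:main}
Let $Q$ be a kernel as in Section~\ref{sec:stability}, let $K$ be a continuous solution of \eqref{eq:mre} on $[0,T]$, and put $C_T=3sT/\mu_T$. For every $h>0$, the system \eqref{eq:scheme} has exactly one solution $K_h$, and
\begin{equation}\label{eq:main}
\mathcal E_h:=\max_{0\leq m\leq N_h}\|K(mh)-K_h(m)\|_F\leq C_T\,\omega_K(h;T).
\end{equation}
When every entry of $K$ has Lipschitz constant at most $L_K(T)$ on $[0,T]$,
\begin{equation}\label{eq:main-one}
\mathcal E_h\leq C_TL_K(T)\,h.
\end{equation}
When the entries of $Q$ have densities in $C^1([0,T])$ and those of $K$ are in $C^2([0,T])$,
\begin{equation}\label{eq:main-two}
\mathcal E_h\leq C_T\,\frac{sTM_K}{12}\,h^2,
\end{equation}
with $M_K$ defined by \eqref{eq:quadrature-two}.
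\end{theorem}

The theorem is deduced from the two propositions at the end of \ref{app:proofs}.

\subsection{Dependence on the horizon}

Since $\mu_T$ is nondecreasing in $T$, we have $C_T\leq3sT/\mu_1$ for $T\geq1$. The following example, which is not used in the proof, shows that this order of growth cannot be lowered in \eqref{eq:main}.

Take $s=1$, $X\equiv1$ and $L(t)=t\wedge1$, so that $K(t)=t$. Let $T\geq1$ and $h=1/n$ for an integer $n\geq2$. By \eqref{eq:scheme-short}, the difference $d(m)=K_h(m)-mh$ vanishes for $m<n$ and satisfies
\begin{equation*}
d(m)=\frac h2+\frac{d(m-n+1)+d(m-n)}{2},
\qquad n\leq m\leq N_h.
\end{equation*}
Induction gives $d(m)\geq\frac h2\lfloor m/n\rfloor$. As $\omega_K(h;T)=h$, it follows that
\begin{equation*}
\mathcal E_h\geq\frac{\lfloor T\rfloor}{2}\,\omega_K(h;T).
\end{equation*}
For this kernel, any constant valid in \eqref{eq:main} for all small $h$ is therefore at least $\lfloor T\rfloor/2$. The theorem gives $3T$.

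\section{Discussion}\label{sec:discussion}

The proof of \citet{KT2026} constructs the discrete resolvent, bounds it in an exponentially weighted convolution norm, and transfers that bound to the error. Proposition~\ref{prop:stability} estimates the error directly. It also uses a weight, but only to select one index from a finite set. Because the weight is affine, its endpoint average is computed exactly, and the inequalities $\nu\geq1$ and $\nu h\geq X$ are all that is needed from the grid. Together with the area formula, this leaves a proof that uses only elementary integration and the invertibility of an injective square linear system.

The gain lies mainly in the argument, since the orders of convergence are unchanged. The earlier constant is $s^2e^{\lambda T}/(1-\varrho)$, where $\varrho<1$ depends on the kernel, the weight parameter $\lambda$ and the threshold $h_0$. Linear growth can also be recovered from it by taking $\lambda=1/T$ and $h_0$ small enough. The constant $3sT/\mu_T$ requires neither choice.

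\appendix

\section{Proofs of the stability and error estimates}\label{app:proofs}

We begin with stability.

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Let
\begin{equation*}
c:=\max_{i,j\in E}\ \max_{0\leq m\leq N_h}\frac{|v_{ij}(m)|}{T+2mh},
\end{equation*}
and fix $i,j,m$ attaining the maximum. We have $\nu\geq1$ and $\nu h\geq X\geq X\wedge T$. Hence, on $\{X\leq mh\}$, the average in \eqref{eq:expectation} has modulus at most
\begin{equation*}
c\,\bigl[T+(m-\nu+1)h+(m-\nu)h\bigr]\leq c\,\bigl[T+2mh-(X\wedge T)\bigr].
\end{equation*}
The right-hand side is nonnegative for every value of $X$, so its full expectation bounds $|(\Ah v)_{ij}(m)|$. Therefore
\begin{equation*}
c\,(T+2mh)=|v_{ij}(m)|\leq\|v-\Ah v\|_\infty+c\,(T+2mh-\mu_T).
\end{equation*}
Thus $c\mu_T\leq\|v-\Ah v\|_\infty$. Since $\|v\|_\infty\leq3Tc$, this proves \eqref{eq:stability}.
\end{proof}

We turn to the quadrature error.

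\begin{proof}[Proof of Proposition~\ref{prop:quadrature}]
Since $Q$ has no mass at zero, the $(i,j)$ entry of $\tau_B(m)$ is the sum, over $r\in E$ and $1\leq\ell\leq m$, of
\begin{equation*}
I_{r,\ell}:=\int_{(a,b]}\left[f(x)-\frac{f(a)+f(b)}2\right]dQ_{ir}(x),
\end{equation*}
where $a=(\ell-1)h$, $b=\ell h$ and $f(x)=B_{rj}(mh-x)$. Each integrand has modulus at most $\omega_B(h;T)$, and the total mass is $\sum_rQ_{ir}(mh)\leq1$. This gives \eqref{eq:quadrature-one}.

In the smooth case, the integrand equals $\frac12\int_a^xf'(y)\,dy-\frac12\int_x^bf'(y)\,dy$. Integrate against $q_{ir}(x)\,dx$ and interchange the names $x$ and $y$ in the second term to obtain
\begin{equation*}
I_{r,\ell}=\frac12\iint_{a<y<x<b}\bigl[f'(y)q_{ir}(x)-f'(x)q_{ir}(y)\bigr]\,dy\,dx.
\end{equation*}
The bracket vanishes at $x=y$, and its derivative in $x$ has modulus at most $M_B$. Consequently,
\begin{equation*}
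|I_{r,\ell}|\leq\frac{M_B}{2}\iint_{a<y<x<b}(x-y)\,dy\,dx=\frac{M_Bh^3}{12}.
\end{equation*}
There are $sm\leq sT/h$ terms, which gives \eqref{eq:quadrature-two}.
\end{proof}

It remains to combine the two estimates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:stability}, the linear map $v\mapsto v-\Ah v$ is injective on the finite-dimensional space of grid sequences. It is therefore bijective, and \eqref{eq:scheme-short} has exactly one solution.

On the grid, \eqref{eq:mre} reads $K^\pi=L^\pi+\Ah K^\pi+\tau_K$. Subtracting \eqref{eq:scheme-short} shows that $v=K^\pi-K_h$ satisfies $v-\Ah v=\tau_K$. Hence
\begin{equation*}
\mathcal E_h\leq s\|v\|_\infty\leq C_T\|\tau_K\|_\infty.
\end{equation*}
Now \eqref{eq:quadrature-one} gives \eqref{eq:main}, and \eqref{eq:quadrature-two} gives \eqref{eq:main-two}. In the Lipschitz case, $\omega_K(h;T)\leq L_K(T)h$, so \eqref{eq:main} gives \eqref{eq:main-one}.
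\end{proof}

\begin{thebibliography}{99}

\bibitem[Bald\'e et~al.(2026)]{Balde2026}
T.~M. Bald\'e, V.~Milisic and S.~Plunder.
A new comparison principle for discrete Volterra equations with an application to convex sweeping processes with infinite delays.
arXiv:2603.20089, 2026.

\bibitem[Bielecki(1956)]{Bielecki1956}
A.~Bielecki.
Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires.
\emph{Bulletin de l'Acad\'emie Polonaise des Sciences, Classe III}, 4:261--264, 1956.

\bibitem[Boehme et~al.(1991)]{Boehme1991}
T.~K. Boehme, W.~Preuss and V.~van der Wall.
On a simple numerical method for computing Stieltjes integrals in reliability theory.
\emph{Probability in the Engineering and Informational Sciences}, 5:113--128, 1991.

\bibitem[\c{C}inlar(1975)]{Cinlar1975}
E.~\c{C}inlar.
\emph{Introduction to Stochastic Processes}.
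Prentice-Hall, 1975.

\bibitem[Dragomir(2011)]{Dragomir2011}
S.~S. Dragomir.
Approximating the Riemann--Stieltjes integral by a trapezoidal quadrature rule with applications.
\emph{Mathematical and Computer Modelling}, 54:243--260, 2011.

\bibitem[Erickson(1973)]{Erickson1973}
K.~B. Erickson.
The strong law of large numbers when the mean is undefined.
\emph{Transactions of the American Mathematical Society}, 185:371--381, 1973.

\bibitem[Gerschgorin(1930)]{Gerschgorin1930}
S.~Gerschgorin.
Fehlerabsch\"atzung f\"ur das Differenzenverfahren zur L\"osung partieller Differentialgleichungen.
\emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 10:373--382, 1930.

\bibitem[Kordalis and Trevezas(2026)]{KT2026}
L.~Kordalis and S.~Trevezas.
Algebraic and FFT-based methods for discrete-time matrix convolutions with applications to semi-Markov models.
arXiv:2605.30379, 2026.

\bibitem[Marshall(1973)]{Marshall1973}
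K.~T. Marshall.
Linear bounds on the renewal function.
\emph{SIAM Journal on Applied Mathematics}, 24:245--250, 1973.

\bibitem[Mercier(2008)]{Mercier2008}
S.~Mercier.
Numerical bounds for semi-Markovian quantities and application to reliability.
\emph{Methodology and Computing in Applied Probability}, 10:179--198, 2008.

\bibitem[Tortorella(2005)]{Tortorella2005}
M.~Tortorella.
Numerical solutions of renewal-type integral equations.
\emph{INFORMS Journal on Computing}, 17:66--74, 2005.

\bibitem[Wu et~al.(2021)]{Wu2021}
B.~Wu, B.~I.~G. Maya and N.~Limnios.
Using semi-Markov chains to solve semi-Markov processes.
\emph{Methodology and Computing in Applied Probability}, 23:1419--1431, 2021. See also the published correction.

\bibitem[Xie et~al.(2003)]{Xie2003}
M.~Xie, W.~Preuss and L.~Cui.
Error analysis of some integration procedures for renewal equation and convolution integrals.
\emph{Journal of Statistical Computation and Simulation}, 73:59--70, 2003.

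\end{thebibliography}

\end{document}
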